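# A Short Proof of the Greedy Guarantees for the Multimode Covering Location Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Colombo, Cordone and Lulli gave approximation guarantees for two greedy algorithms for the Multimode Covering Location Problem. We derive both guarantees from one inequality on a single greedy step. For the first algorithm, under their coverability assumption, the inequality telescopes and gives exactly the factors they state. For the second, the same inequality and a disjointness observation give the factor $(b_{\min}/|M|)\,[1-(1-1/K_{\max})^{K_{\max}}]$. Here $|M|$ is the number of modes, $b_{\min}$ is the smallest site capacity and $K_{\max}$ is the largest number of facilities in a mode. As in the original analysis, this algorithm may leave some facilities unplaced. The original statement has $K_{\min}$ in place of $K_{\max}$, and we show that it is false in that form. The corrected factor agrees with it when all modes have the same number of facilities, and is tight.

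## 1 Introduction

The *Maximal Covering Location Problem* (*MCLP*) of Church and ReVelle [2] asks for a prescribed number of sites that together serve as much demand as possible. Colombo, Cordone and Lulli [3] extended it to several types of facility, called *modes*, which compete for room at the sites. Their main theoretical result on this *Multimode Covering Location Problem* (*MM-CLP*) is a pair of guarantees for two algorithms, *Greedy1* and *Greedy2*. They present these as extensions of single-mode results of Vohra and Hall [9]. Multimode problems are also reviewed in [5].

The two guarantees are proved in [3] by separate arguments. For *Greedy1*, the run is prolonged until all demand is covered, its gains are shown to be monotone, and two averages are compared. A refinement then requires an integral estimate. For *Greedy2*, the single-mode guarantee is quoted from [9], and the loss due to removing facilities is estimated site by site. That estimate does not discuss the fact that a removal can make the remaining facilities more costly to remove.

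In this paper, both guarantees come from Lemma 1, which says that a greedy step closes at least a $1/r$ fraction of the gap to any solution with at most $r$ sites still unselected. Letting $r$ decrease by one at each step gives the guarantee for *Greedy1*. Keeping $r$ fixed gives the guarantee for *Greedy2*, once we observe that the sets of demand at risk in different removals are disjoint. We need no prolonged run, monotonicity of gains, integral or quoted approximation theorem.

Theorem 1 and Corollary 1 of [3] are proved exactly as stated. **Theorem 2 of [3] cannot be proved as stated, because it is false.** Its proof treats $1-(1-1/K)^K$ as increasing in $K$, whereas this function decreases. We prove the statement with $K_{\max}$ in place of $K_{\min}$, and show that the resulting factor is best possible for the algorithm. Our references to statements in [3] are to its accepted manuscript of September 2015.

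The ingredients have a long history. Lemma 1 is the classical inequality of Nemhauser, Wolsey and Fisher [8]; see Hochbaum and Pathria [7] for coverage problems. Bounds that exploit the elements shared by the greedy and the comparison solutions appear in Conforti and Cornuéjols [4]. Cervenjak et al. [1] also bound the cost of discarding a set by averaging over uniquely covered elements, in a different problem. Our contribution is the short common derivation, together with the correction. The factors considered here depend on the parameters of the instance. An absolute factor of $1/3$, for a different greedy algorithm and with at most the prescribed number of facilities per mode, follows from the work of Fisher, Nemhauser and Wolsey [6] on two matroid constraints.

Section 2 gives the model, the algorithms and the complete proofs. Section 3 gives the counterexamples and the tight instances, and Section 4 concludes.

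## 2 Mathematical model

An instance has finite sets $I$ of demand centers (*rows*), $J$ of sites (*columns*) and $M=\{1,\dots,|M|\}$ of modes. In mode $m$, column $j$ covers a given set of rows $R_{jm}\subseteq I$, and row $i$ has weight $w_{im}\ge 0$. We write $w_m(R)=\sum_{i\in R}w_{im}$. Mode $m$ has $K_m$ facilities, with $1\le K_m\le |J|$, and column $j$ has capacity $b_j$, with $1\le b_j\le |M|$. The problem is to choose sets $S_m\subseteq J$ so as to solve

$$\max\ z=\sum_{m\in M} w_m\Big(\bigcup_{j\in S_m}R_{jm}\Big) \tag{1a}$$

$$|S_m|=K_m \qquad m\in M \tag{1b}$$

$$|\{m: j\in S_m\}|\le b_j \qquad j\in J. \tag{1c}$$

Mode $m$ is *active* at column $j$ if $j\in S_m$.

As in [3], we also accept solutions with $|S_m|\le K_m$, since *Greedy2* can return them. We denote by $z^*$ the optimum with (1b) relaxed in this way, so every guarantee below also holds against the optimum of (1). If $|J|\ge\sum_m K_m$, the missing facilities can always be put on distinct empty sites, which restores (1b) without loss.

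We use the notation

$$W_m=w_m(I),\qquad W_{\rm tot}=\sum_{m\in M}W_m,\qquad \rho(K)=1-\Big(1-\frac1K\Big)^{K},$$

and assume $W_{\rm tot}>0$. The subscripts $\min$ and $\max$ denote extreme values of $b_j$ and $K_m$.

### 2.1 Approximation properties

#### Greedy algorithms

A *greedy run* in mode $m$ on a set of columns $A$ consists of $K_m$ steps. Each step selects a column of $A$, not yet selected in this run, of maximum *gain*. The gain of a column is the weight of the rows that it covers in mode $m$ and that the run has not yet covered. Ties are broken arbitrarily.

The algorithms of [3] are shown in Figures 1 and 2. We denote their values by $z^{H_1}$ and $z^{H_2}$.

> **for** $m=1,\dots,|M|$:
> - let $A_m$ be the set of columns $j$ at which fewer than $b_j$ modes are active;
> - let $S_m$ be the output of a greedy run in mode $m$ on $A_m$.

*Figure 1: Algorithm Greedy1.*

> *Selection.* **for** $m=1,\dots,|M|$:
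> - let $S_m$ be the output of a greedy run in mode $m$ on $J$.
>
> *Removal.* **for** $j=1,\dots,|J|$:
> - for each mode $m$ active at $j$, let $C_{jm}$ be the set of rows covered in mode $m$ by $j$ and by no other column of the current $S_m$;
> - while more than $b_j$ modes are active at $j$, delete $j$ from $S_m$ for an active mode $m$ of minimum $w_m(C_{jm})$.

*Figure 2: Algorithm Greedy2.*

This description makes two conventions explicit: a run never selects a column twice, and only active modes are candidates for removal.

#### Approximation results

**Lemma 1** *Consider a greedy run on $A$, and let $v_t$ be the weight it has covered after $t$ steps, with $v_0=0$. Let $T\subseteq A$ cover weight $V$ in the same mode. If at most $r$ columns of $T$ are unselected before step $t$, where $r\ge1$, then*

$$V-v_t\le\Big(1-\frac1r\Big)(V-v_{t-1}).$$

**Proof.** Before step $t$, the rows covered by $T$ and not by the run weigh at least $V-v_{t-1}$. They are covered by at most $r$ unselected columns, each of gain at most $v_t-v_{t-1}$. Hence $V-v_{t-1}\le r\,(v_t-v_{t-1})$, which rearranges to the claim. ■

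The guarantee for *Greedy1* depends on the following hypothesis.

**Definition 1** *The coverability assumption holds if, for every mode $m$, the set $A_m$ in* Greedy1 *has at least $K_m$ columns and covers all rows in mode $m$.*

Equivalently, the run in mode $m$ can be completed, and would cover every row if it were continued far enough. This is the assumption as it is used in the proof in [3].

**Theorem 1** *Under the coverability assumption,* Greedy1 *satisfies*

$$z^{H_1}\ \ge\ \sum_{m\in M}\frac{K_mW_m}{|A_m|}\ \ge\ \alpha_1z^*,\qquad\text{where}\quad \alpha_1=\frac{\sum_{m\in M}K_mW_m}{|J|\,W_{\rm tot}}.$$

**Proof.** Fix $m$ and put $n=|A_m|$. Apply Lemma 1 with $T=A_m$, $V=W_m$ and $r=n-t+1$ at step $t$:

$$W_m-v_{K_m}\le W_m\prod_{t=1}^{K_m}\frac{n-t}{n-t+1}=W_m\Big(1-\frac{K_m}{n}\Big).$$

Thus mode $m$ contributes at least $K_mW_m/|A_m|$. Sum over $m$, and use $|A_m|\le|J|$ and $z^*\le W_{\rm tot}$. ■

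**Corollary 1** *Suppose that the coverability assumption holds, that $b_j=1$ for all $j$, and that $K_m=K$ and $W_m=W$ for all $m$. Then $z^{H_1}\ge\alpha_1'z^*$, where*

$$\alpha_1'=\frac1{|M|}\left(\frac K{|J|}+\ln\frac{|J|}{|J|-(|M|-1)K}\right).$$

**Proof.** Here $|A_m|=|J|-(m-1)K$, and Theorem 1 gives $z^{H_1}\ge \frac{z^*}{|M|}\sum_m K/|A_m|$. The first term of the sum is $K/|J|$. For $m\ge2$, the inequality $x\ge\ln(1+x)$ gives $K/|A_m|\ge\ln(|A_{m-1}|/|A_m|)$, and these logarithms telescope. ■

The factor $\alpha_1'$ is that of Corollary 1 in [3], with the product expanded.

The guarantee for *Greedy2* needs no coverability. Let $z_m^*$ be the largest weight that $K_m$ columns can cover in mode $m$, so that $z^*\le\sum_m z_m^*$. Note that $\rho$ is decreasing. Indeed, the arithmetic–geometric mean inequality, applied to the number $1$ and $K$ copies of $1-1/K$, gives $(1-\frac1K)^K<(1-\frac1{K+1})^{K+1}$.

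**Theorem 2** Greedy2 *returns sets that satisfy (1c) and $|S_m|\le K_m$, with*

$$z^{H_2}\ \ge\ \frac{b_{\min}}{|M|}\sum_{m\in M}\rho(K_m)\,z_m^*\ \ge\ \alpha_2z^*,\qquad\text{where}\quad \alpha_2=\frac{b_{\min}}{|M|}\,\rho(K_{\max}).$$

**Proof.** The constraints hold by construction. Let $Z$ be the objective value after the selection phase. In mode $m$, apply Lemma 1 to a set $T$ of $K_m$ columns attaining $z_m^*$, with $r=K_m$ at every step. This gives $z_m^*-v_{K_m}\le(1-1/K_m)^{K_m}z_m^*$, and so

$$Z\ge\sum_{m\in M}\rho(K_m)\,z_m^*. \tag{2}$$

For the removal phase, put $C_{jm}=\emptyset$ if $m$ is inactive when $j$ is processed. For fixed $m$, the sets $C_{jm}$ are pairwise disjoint. Indeed, if $j<j'$ and $C_{j'm}\ne\emptyset$, then $j'$ was in $S_m$ when $j$ was processed, so it covers no row of $C_{jm}$. All rows in these sets were covered after the selection phase, so $\sum_{j,m}w_m(C_{jm})\le Z$.

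Deleting $j$ from $S_m$ loses exactly $w_m(C_{jm})$. Among these $|M|$ numbers, column $j$ keeps the $b_j$ largest, which make up at least a fraction $b_{\min}/|M|$ of their sum. Therefore

$$Z-z^{H_2}\le\Big(1-\frac{b_{\min}}{|M|}\Big)\sum_{j,m}w_m(C_{jm})\le\Big(1-\frac{b_{\min}}{|M|}\Big)Z.$$

Together with (2), this is the first inequality. The second follows from $\rho(K_m)\ge\rho(K_{\max})$ and $\sum_m z_m^*\ge z^*$. ■

**Remark 1** *If all $K_m$ are equal, $\alpha_2$ is exactly the factor stated in [3]. In all cases $\alpha_2>(1-1/e)\,b_{\min}/|M|$.*

## 3 Worst-case instances

This section is not needed for the proofs above. It shows that the change from $K_{\min}$ to $K_{\max}$ is forced, and that Theorem 2 gives nothing away.

### 3.1 The factor with $K_{\min}$

Theorem 2 of [3] claims the factor $(b_{\min}/|M|)\,\rho(K_{\min})$. Take two modes with $K_1=1$ and $K_2=2$, six rows of unit weight, and three columns of capacity $2$. In both modes, the columns cover

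$$\{1,2,3\},\qquad\{4,5,6\},\qquad\{1,2,4,5\}.$$

The claimed factor equals $1$. However, both greedy runs start with the third column and nothing is removed, so $z^{H_2}=4+5=9$. Using the first two columns in mode 2 gives $4+6=10$.

No other polynomial-time algorithm can attain the claimed factor on all instances unless $\mathcal P=\mathcal{NP}$. To see this, take $b_j=|M|=2$, $K_1=1$ and zero weights in mode 1. Such an algorithm would then solve an arbitrary instance of the *MCLP*, placed in mode 2, to optimality.

### 3.2 Tightness of the corrected factor

We adapt the classical tight example for greedy coverage (see [7]) so that all modes compete for the same columns.

**Proposition 1** *For all integers $1\le b\le\mu$ and $K\ge1$, there is an instance with $|M|=\mu$, all $b_j=b$ and all $K_m=K$ on which* Greedy2*, for a suitable breaking of ties, has $z^{H_2}=\alpha_2z^*$.*

**Proof.** Put $q=1-1/K$, with $q^0=1$. The rows are the pairs $(s,t)$ with $0\le s\le K$ and $1\le t\le K$. In every mode, $(s,t)$ has weight $q^s/K^2$ if $s<K$, and $q^K/K$ if $s=K$. Thus, for each $t$, the rows $(\cdot,t)$ have total weight $1/K$. There are two kinds of column:

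- for $0\le s<K$, the *shared* column $h_s$ covers the rows $(s,\cdot)$ in every mode;
- for $m\in M$ and $1\le t\le K$, the *private* column $p_{mt}$ covers the rows $(\cdot,t)$ in mode $m$, and nothing in the other modes.

The private columns cover everything, so $z^*=\mu$.

After a run has selected $h_0,\dots,h_{s-1}$, the column $h_s$ and each private column of its mode have gain $q^s/K$, and no column has more. If ties favor the shared columns, every run selects $h_0,\dots,h_{K-1}$. These cover disjoint sets of rows, and each keeps $b$ modes in the removal phase. Hence $z^{H_2}=b\sum_{s<K}q^s/K=b\,\rho(K)$. ■

**Remark 2** *The factor with $K_{\min}$ also fails for unit capacities. Take the instance above with $b=1$, $\mu=4$ and $K=2$, and add a fifth mode with one facility and zero weights. Then $z^{H_2}/z^*=3/16$, while the claimed factor is $1/5$.*

## 4 Conclusion

The guarantees for *Greedy1* and *Greedy2* come from two ways of multiplying out the same inequality. Comparing a run with all available columns gives a telescoping product and, under coverability, the factors $\alpha_1$ and $\alpha_1'$ of [3]. Comparing it with a single-mode optimum gives a geometric product. The removal phase then preserves a fraction $b_{\min}/|M|$ of the value, because the sets at risk are disjoint. The resulting factor must be stated with $K_{\max}$, and in that form it is tight for *Greedy2*.
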